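# The Harmonic Estimator: Exact Minimax Bias for Small Treatments in Two-Sided Mean Field Marketplace Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sided randomized marketplace experiment produces four booking rates, and interference makes it unclear how to turn them into an estimate of the global treatment effect. Chawla and Syrgkanis asked which linear combination of these rates is least biased in the mean field logit model. We determine how far the bias can be reduced by *any* function of the four rates, with any number of hidden types. The answer depends on a bound $\sigma$ on the maximal correlation between the customer type and the listing type of a booking. We prove two results.

(i) For treatments that multiply all matching propensities by $1+\varepsilon$, the minimax relative bias tends to exactly $2\sigma/(2+\sigma-\sigma^3)$ as $\varepsilon\downarrow0$. A closed-form harmonic combination of three contrasts attains this value. The limiting bias is therefore zero for every rank-one propensity matrix. In contrast, every linear estimator with fixed weights has worst-case limiting relative bias at least $1/3$ already with one type per side.

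(ii) For arbitrary small changes in log-propensities, suppose that two averages of the control market are known and that $\sigma\le3/8$. Then the minimax first-order bias is exactly $\sigma/2$ per unit of root-mean-square treatment size.

Both lower bounds come from pairs of balanced markets with identical experimental booking rates.

## 1 Introduction

Participants in a marketplace experiment compete with one another. A treated listing draws customers from control listings, and a treated customer takes inventory from control customers. Comparisons between arms therefore misstate the *global treatment effect* (GTE), the change in bookings that a full launch would cause. Two-sided randomization (TSR) assigns both customers and listings to arms, so that its four cells record some of this competition [Johari et al. 2022; Bajari et al. 2023].

Chawla and Syrgkanis [2026] asked which linear combination of the cells has the least bias, and proposed the Double Diagonal (DD) estimator. They analyzed small treatments in a balanced market with one type per side. There DD beats the naive TSR estimator (TSRN) when the outside option lies below an explicit threshold. They left heterogeneous markets open. Their comparison also raises a more basic question: how much of the remaining bias is due to the choice of estimator, and how much is unavoidable?

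**Our Contributions.** We answer this question for small treatments. Let $\sigma<1$ bound the maximal correlation between the two types in a booking. A *uniform lift* multiplies every propensity by $1+\varepsilon$, as in the model that Chawla and Syrgkanis analyze.

1. **A harmonic estimator.** We combine DD, its mirror image, and the interaction contrast through their reciprocals. For uniform lifts, the GTE lies between $1-\sigma$ and $1+\sigma$ times this estimate, up to a factor $(1+\varepsilon)^8$. The estimator requires no knowledge of the market.

2. **The exact minimax bias.** For small uniform lifts, no estimator has worst-case relative bias below
$$\beta(\sigma):=\frac{2\sigma}{2+\sigma-\sigma^3},$$
and a reweighted harmonic estimator attains this value in the limit. For Lipschitz estimators, the lower bound holds with any number of randomized cohorts.

3. **The cost of linearity.** In balanced one-type markets, the best linear estimator with fixed weights has worst-case limiting relative bias exactly $1/3$. Over balanced rank-one markets, every nonzero such estimator has unbounded relative bias. The harmonic estimator has limiting relative bias zero on both classes.

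4. **Heterogeneous treatments.** Suppose the booking-weighted averages of customer booking probability and listing occupancy are known. For $\sigma\le3/8$, we find a linear combination that minimizes worst-case first-order bias over all changes in log-propensities. Its bias is $\sigma/2$ per unit of treatment size, and nonlinear estimators do no better.

**Organization.** Section 2 reviews related work. Sections 3 and 4 set out the model and the experiment. Section 5 defines the estimator, Section 6 gives the theory, and Section 7 illustrates it. Section 8 concludes. Proofs are in Appendix A.

## 2 Related Work

Johari et al. [2022] introduced the mean field model used here. They showed that one-sided designs and suitably tuned TSR become unbiased in extremely imbalanced markets. Li et al. [2022] and Johari and Murthy [2026] study the choice of side in other booking models. The closest work is Chawla and Syrgkanis [2026], from which we take the question, the small-treatment criterion, and the identity expressing DD as a difference of inventories. These papers analyze particular estimators. We optimize over all functions of the cells.

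Masoero et al. [2026] decompose the cells of a multiple randomization design into direct and spillover effects, and we use those contrasts. Their paper, Sudijono et al. [2026] and Tian et al. [2026] develop inference under local interference, an assumption that excludes the equilibrium feedback studied here. Bright et al. [2025] correct for such feedback with the shadow prices of a matching program, and Munro et al. [2025] do so with randomized price perturbations. Our upper bounds use neither source of information.

Several of our tools are classical. The steady-state equations have the mass-action form found in large matching markets [Dagsvik 2000; Menzel 2015] and in protein binding. Maslov et al. [2007] observed that their linearization is a resistor network. We analyze that network with the Dirichlet and Thomson principles [Doyle and Snell 1984] and the chord bound behind Kantorovich's inequality. Bounds on effective resistance in terms of reciprocal degrees and a spectral gap appear in Lovász [1993] and von Luxburg et al. [2011]. We show that TSR measures the quantities needed for a bound of this kind, find the sharp constants, and prove that the four cells support nothing better.

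## 3 The Mean Field Market Model

### 3.1 Model Primitives and Steady State

Customers of type $i$ arrive at rate $\lambda_i>0$ and have outside option $\epsilon_i>0$. Listings of type $j$ have mass $\rho_j>0$ and turnover rate $\tau_j>0$. There are finitely many types. A customer of type $i$ chooses by multinomial logit, giving type $j$ weight $P_{ij}\ge0$ times its available mass.

Put $\kappa_j=\tau_j\rho_j$ and $K_{ij}=P_{ij}/(\epsilon_i\tau_j)$. Let $s_j$ be $\tau_j$ times the available mass of type $j$, and let $c_i$ be the rate at which type $i$ leaves without booking. The steady state of Johari et al. [2022] then reads
$$
c_i=\frac{\lambda_i}{1+\sum_jK_{ij}s_j},\qquad s_j=\frac{\kappa_j}{1+\sum_iK_{ij}c_i}.\tag{1}
$$
The booking rates are $q_{ij}=K_{ij}c_is_j$, with total $Q=\sum_{ij}q_{ij}$.

Equations (1) are the first-order conditions, in the variables $(\log c,\log s)$, of
$$\sum_i(c_i-\lambda_i\log c_i)+\sum_j(s_j-\kappa_j\log s_j)+\sum_{ij}K_{ij}c_is_j .$$
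This function is coercive and has a positive definite Hessian. The steady state is therefore unique and depends smoothly on the parameters.

A market is *balanced* if $\sum_i\lambda_i=\sum_j\kappa_j=1$. A type is *inactive* if its row or column of $K$ vanishes. Inactive types affect no booking rate, and we omit them from all formulas other than these two totals. We assume $K\neq0$.

A *treatment* $\eta$ replaces $K_{ij}$ by $e^{\eta_{ij}}K_{ij}$, and its GTE is the resulting change in $Q$. A *uniform lift* has $e^{\eta_{ij}}=1+\varepsilon$ for all $i,j$, with $\varepsilon>0$.

### 3.2 Market Profiles and Taste Correlation

The *profile* of a market $M$ consists of its booking shares, booking probabilities and occupancies under global control:
$$w_{ij}=q_{ij}/Q,\qquad p_i=1-c_i/\lambda_i,\qquad o_j=1-s_j/\kappa_j .$$
All expectations refer to a random booking $(i,j)\sim w$, and $\|\eta\|^2=\mathbb E[\eta^2]$. We write
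$$u=\mathbb E[p],\qquad v=\mathbb E[o],\qquad S=\frac u{1-u}+\frac v{1-v}.$$

**Definition 1 (Taste Correlation).** $\sigma(M)$ is the maximal correlation [Rényi 1959] of $w$. It is the least $\sigma\ge0$ such that $|\operatorname{Cov}(X,Y)|\le\sigma\sqrt{\operatorname{Var}X\operatorname{Var}Y}$ for all functions $X$ of $i$ and $Y$ of $j$.

Since $w$ is a diagonal rescaling of $P$, we have $\sigma(M)=0$ exactly when $P$ has rank one. This allows arbitrary differences in listing quality, turnover, outside options and type masses.

**Remark 1.** Taste correlation can be bounded from the primitives. A positive stochastic matrix with cross-ratios at most $\chi$ contracts the oscillation of a vector by the factor $(\sqrt\chi-1)/(\sqrt\chi+1)$ [Hopf 1963]. Apply this to the two conditional expectation operators of $w$. It follows that $\sigma(M)$ is at most this factor whenever $P$ is positive and all $P_{ij}P_{kl}/(P_{il}P_{kj})\le\chi$.

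**Lemma 1 (Realizing a Profile).** *Let $w$ be a probability matrix with positive marginals, let $p_i,o_j\in(0,1)$, and let $Q>0$. Some market has this profile and booking rate. If $Q\,\mathbb E[1/p]<1$ and $Q\,\mathbb E[1/o]<1$, adding one inactive type per side makes it balanced.*

*Proof.* Take $\lambda_i=Q\sum_jw_{ij}/p_i$ and $\kappa_j=Q\sum_iw_{ij}/o_j$. Put $c_i=(1-p_i)\lambda_i$, $s_j=(1-o_j)\kappa_j$ and $K_{ij}=Qw_{ij}/(c_is_j)$. These satisfy (1), and the two total masses are $Q\,\mathbb E[1/p]$ and $Q\,\mathbb E[1/o]$. ∎

For a fixed profile, multiplying $Q$ by $k$ multiplies $\lambda$ and $\kappa$ by $k$ and divides $K$ by $k$. It thus multiplies every booking rate by $k$, under any treatment or experiment.

## 4 Two-Sided Randomized Experiments

A *cohort design* splits customers into finitely many cohorts $d$ with shares $a_d>0$, and listings into cohorts $z$ with shares $b_z>0$, independently of type. Cell $(d,z)$ uses $K^{dz}_{ij}=e^{t_{dz}\eta_{ij}}K_{ij}$, where $t_{dz}\in\{0,1\}$. Normalized by cohort shares, the steady state and the cell booking rates are
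$$
c_{id}=\frac{\lambda_i}{1+\sum_{z,j}b_zK^{dz}_{ij}s_{jz}},\qquad
s_{jz}=\frac{\kappa_j}{1+\sum_{d,i}a_dK^{dz}_{ij}c_{id}},\qquad
\bar Q_{dz}=\sum_{ij}K^{dz}_{ij}c_{id}s_{jz}.\tag{2}
$$
TSR is the case $d,z\in\{0,1\}$, $t_{dz}=dz$, $a_1=\alpha_C$ and $b_1=\alpha_L$. Unless stated otherwise, we use TSR with any fixed $\alpha_C,\alpha_L\in(0,1)$.

An *estimator* is any function of the cells, the design, and the totals $\sum_i\lambda_i$ and $\sum_j\kappa_j$. It does not observe types or the counterfactual control rate $Q$. The *relative bias* of an estimator $T$ is $|T/\mathrm{GTE}-1|$.

The four TSR cells are equivalent to $\bar Q_{00}$ together with three contrasts:
$$
\Delta=\bar Q_{11}-\bar Q_{10}-\bar Q_{01}+\bar Q_{00},\qquad
\Delta_C=\Delta-\frac{\bar Q_{00}-\bar Q_{10}}{\alpha_L},\qquad
\Delta_L=\Delta-\frac{\bar Q_{00}-\bar Q_{01}}{\alpha_C}.
$$
In this notation the Double Diagonal estimator is
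$$\widehat{\mathrm{GTE}}_{\rm DD}=\alpha_C(\bar Q_{11}-\bar Q_{10})+(1-\alpha_C)(\bar Q_{01}-\bar Q_{00})=\alpha_C\Delta_L ,$$
and $\alpha_L\Delta_C$ is its mirror image on the customer side.

## 5 The Harmonic Estimator

A lift is damped in two ways: it uses up customers who would not have booked, and it uses up vacant listings. To first order, $\Delta$ reflects neither form of damping, $\Delta_C$ reflects the first, and $\Delta_L$ reflects the second. DD therefore measures one of them and substitutes the constant $\alpha_C$ for the other.

The two forms act like resistors in series, much as supply and demand elasticities do in tax incidence. This suggests adding reciprocals and removing the direct term, which would otherwise be counted twice.

**Definition 2 (Harmonic Estimator).** The *harmonic estimator* is
$$\widehat{\mathrm{GTE}}_0=\left(\frac1{\Delta_C}+\frac1{\Delta_L}-\frac1\Delta\right)^{-1}.$$
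Its reweighted version for a correlation bound $\sigma\in[0,1)$ is
$$\widehat{\mathrm{GTE}}_\sigma=(1-\beta(\sigma))(1+\sigma)\left(\frac1{\Delta_C}+\frac1{\Delta_L}-\frac{1-\sigma}\Delta\right)^{-1}.$$

Uniform lifts always give $0<\Delta_C,\Delta_L\le\Delta$ (Appendix A.3). On this convex cone the inverted bracket is at most $\min(\Delta_C,\Delta_L)$, so each of its three partial derivatives has absolute value at most one. Despite the reciprocals, both estimators are therefore Lipschitz on the cone, and we extend them to Lipschitz functions outside it.

## 6 Theoretical Analysis

### 6.1 The GTE and the Cells in the Small Treatment Regime

Let $(U,V)$ solve
$$U_i=p_i\,\mathbb E[1-V\mid i],\qquad V_j=o_j\,\mathbb E[1-U\mid j].\tag{3}$$
The solution is unique because the right side is a contraction in the maximum norm. Define
$$I_{ij}=1-U_i-V_j,\qquad G=\mathbb E[I].$$
The next lemma shows that $I_{ij}$ is the net change in total bookings per booking directly induced between $i$ and $j$. We call $G$ the *pass-through* of the market.

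**Lemma 2 (First-Order Expansions).** *Fix a profile and a cohort design. Put $t_{d\cdot}=\sum_zb_zt_{dz}$, $t_{\cdot z}=\sum_da_dt_{dz}$ and $\bar t=\sum_da_dt_{d\cdot}$. Then $G>0$, and up to errors $O(\|\eta\|^2)$,*
$$\mathrm{GTE}/Q=\mathbb E[\eta I],$$
$$\bar Q_{dz}/Q=1+\bar t\,\mathbb E[\eta I]+(t_{dz}-\bar t)\,\mathbb E[\eta]-(t_{d\cdot}-\bar t)\,\mathbb E[\eta p]-(t_{\cdot z}-\bar t)\,\mathbb E[\eta o].\tag{4}$$
*In particular, under TSR and to the same order,*
$$\Delta/Q=\mathbb E[\eta],\qquad \Delta_C/Q=\mathbb E[\eta(1-p)],\qquad \Delta_L/Q=\mathbb E[\eta(1-o)].\tag{5}$$

For a general treatment the GTE may vanish, so we measure bias against the size of the treatment.

**Definition 3 (First-Order Bias).** The *first-order bias* of an estimator $T$ at a profile is
$$\limsup_{\eta\to0}\ \sup_M\ \frac{|T-\mathrm{GTE}|}{Q\,\|\eta\|},$$
where $M$ ranges over the markets with that profile.

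The following theorem collects our results.

**Theorem 1 (Main Result).** *Fix $\sigma\in[0,1)$, and consider markets with $\sigma(M)\le\sigma$ and any number of types.*

1. ***Exact Minimax Bias.*** *Let $\mathcal R(\sigma,\bar\varepsilon)$ be the infimum over all estimators of the worst-case relative bias over these markets and uniform lifts $\varepsilon\le\bar\varepsilon$. For every $\bar\varepsilon>0$,*
$$\beta(\sigma)\le\mathcal R(\sigma,\bar\varepsilon)\le(1+\bar\varepsilon)^8(1+\beta(\sigma))-1 .$$
*The estimator $\widehat{\mathrm{GTE}}_\sigma$ achieves the upper bound. The lower bound holds already for balanced markets with three types per side.*

2. ***Linear Estimators.*** *As $\varepsilon\downarrow0$, every linear estimator with fixed weights has worst-case relative bias at least $1/3$ over balanced one-type markets, although these markets have $\sigma(M)=0$ and $\beta(0)=0$.*

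3. ***Heterogeneous Treatments.*** *If $\sigma\le3/8$ and estimators may depend on $(u,v)$, the smallest worst-case first-order bias is exactly $\sigma/2$.*

Since $\beta(\sigma)\to1$ as $\sigma\to1$, some restriction on the market is necessary. Over all markets, no estimator has smaller worst-case relative bias than the constant zero. The next subsections establish each part.

### 6.2 The Upper Bound

For a small uniform lift, (5) shows that the contrasts reveal $u$ and $v$, and hence $S$. The question is how tightly $S$ determines the pass-through. Put
$$f=\frac{1-p}{1-u},\qquad g=\frac{1-o}{1-v},\qquad\gamma=\operatorname{Cov}(f,g),\qquad
\Gamma=\frac{1+\beta(\sigma)}{1-\beta(\sigma)}=\frac{2+3\sigma-\sigma^3}{2-\sigma-\sigma^3}.$$

**Lemma 3 (Pass-Through Bounds).** *If $\sigma(M)\le\sigma<1$, then*
$$1+\frac S{1+\sigma}\ \le\ \frac1G\ \le\ 1+\frac{S-2\gamma}{1-\sigma^2}\ \le\ 1+\frac{S+\min(\sigma S,2)}{1-\sigma^2}\ \le\ \Gamma\left(1+\frac S{1+\sigma}\right).\tag{6}$$

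The two terms in the minimum have different origins. The first comes from the correlation bound, and the second from the nonnegativity of booking shares. The worst case occurs when both bind, and this produces the cubic in $\beta(\sigma)$.

The remainders in Lemma 2 depend on the market. A maximum principle replaces them with a bound that is uniform over markets.

**Theorem 2 (Uniform Guarantee).** *If $\sigma(M)\le\sigma<1$, then for every uniform lift $\varepsilon>0$,*
$$\frac{1-\sigma}{(1+\varepsilon)^8}\le\frac{\mathrm{GTE}}{\widehat{\mathrm{GTE}}_0}\le(1+\sigma)(1+\varepsilon)^8,
\qquad
\frac{1-\beta(\sigma)}{(1+\varepsilon)^8}\le\frac{\widehat{\mathrm{GTE}}_\sigma}{\mathrm{GTE}}\le(1+\beta(\sigma))(1+\varepsilon)^8 .$$

### 6.3 The Lower Bound

Take two active types per side, labeled $0$ and $1$. Customers of type $0$ rarely book, and listings of type $0$ are rarely occupied. Type $1$ is nearly saturated on both sides. Compare the booking shares
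$$w^\pm=\frac1{(1+\sigma)^2}\begin{pmatrix}\sigma^2\pm\sigma^2&\sigma\mp\sigma^2\\ \sigma\mp\sigma^2&1\pm\sigma^2\end{pmatrix}.\tag{7}$$
Under $w^+$, spare demand meets spare supply directly. Under $w^-$ the two never meet, so a new booking requires displacing others. The marginals agree, so by (5) the contrasts agree to first order. A small adjustment makes the cells agree exactly.

**Theorem 3 (Indistinguishable Markets).** *Let $0<\sigma<1$, $\Gamma'<\Gamma$ and $\bar\varepsilon>0$. There are two balanced markets, each with three types per side, taste correlation $\sigma$ and a uniform lift of at most $\bar\varepsilon$, whose four cells are identical and whose effects satisfy $\mathrm{GTE}^+/\mathrm{GTE}^->\Gamma'$.*

Any estimator returns the same value in both markets. If its relative bias is at most $b<1$ in each, then $\mathrm{GTE}^+/\mathrm{GTE}^-\le(1+b)/(1-b)$. Letting $\Gamma'\uparrow\Gamma$ gives $b\ge\beta(\sigma)$. Together with Theorem 2, this proves part 1 of Theorem 1, whose lower bound is trivial at $\sigma=0$.

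**Corollary 1 (More Cohorts).** *Under any fixed cohort design, every estimator that is Lipschitz in the cells has worst-case relative bias at least $\beta(\sigma)$ over balanced markets with $\sigma(M)\le\sigma$ and uniform lifts $\varepsilon\le\bar\varepsilon$.*

Since $\widehat{\mathrm{GTE}}_\sigma$ is Lipschitz, two cohorts per side already attain the best limiting value in this class.

### 6.4 Linear Estimators

A *linear estimator with fixed weights* has the form $k_0\bar Q_{00}+k_1\Delta+k_2\Delta_C+k_3\Delta_L$, where the weights depend only on the design and the two total masses. This class includes DD, TSRN and the TSRI family of Johari et al. [2022].

**Theorem 4 (The Cost of Linearity).** *Consider relative bias for uniform lifts in the limit $\varepsilon\downarrow0$.*

1. *Over balanced one-type markets, every linear estimator with fixed weights has worst-case relative bias at least $1/3$. The estimator $\frac23\Delta_L$, which is DD at $\alpha_C=\frac23$, attains this value.*
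2. *Over balanced rank-one markets, every nonzero linear estimator with fixed weights has unbounded relative bias.*

### 6.5 Heterogeneous Treatments

Now let $\eta$ be arbitrary, with entries of either sign, and suppose $u$ and $v$ are known. By (5), they can be measured in a separate TSR experiment with a small uniform lift. Define the *calibrated estimator*
$$\widehat{\mathrm{GTE}}_{\rm cal}=\ell\left(\frac{\Delta_C}{1-u}+\frac{\Delta_L}{1-v}-\Delta\right),\qquad \ell=\frac{1-\sigma^2}{1-\sigma^2+S}.$$

**Theorem 5 (The Optimal Linear Combination).**

1. *If $\sigma(M)\le\sigma\le1/\sqrt2$, the calibrated estimator has first-order bias at most $\sigma/2$.*
2. *If $\sigma\le3/8$, every estimator has worst-case first-order bias at least $\sigma/2$ over profiles with taste correlation at most $\sigma$. This holds even if the estimator knows the whole profile and the market is balanced.*

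In a rank-one market, one linear combination of the cells is thus first-order unbiased for all treatments at once. Theorem 4 shows that its weights must depend on the market.

## 7 Numerical Illustration

Table 1 evaluates the limits above for uniform lifts at $\alpha_C=\alpha_L=\frac12$. Its entries come from the formulas rather than from simulation. By (4), after division by $\varepsilon Q$:

- TSRN tends to $1-(u+v)/3$;
- DD tends to $(1-v)/2$;
- the harmonic estimator tends to $1/(1+S)$.

**Table 1.** Limiting signed relative bias, in percent. The last two rows use the limiting profiles of Appendix A.4.

| Market | $(u,v)$ | TSRN | DD | $\widehat{\mathrm{GTE}}_0$ | $\widehat{\mathrm{GTE}}_{\sigma(M)}$ |
|---|---|---|---|---|---|
| Rank one | (0.2, 0.2) | +30.0 | −40.0 | 0 | 0 |
| Rank one | (0.5, 0.5) | +100.0 | −25.0 | 0 | 0 |
| Rank one | (0.2, 0.8) | +250.0 | −47.5 | 0 | 0 |
| Rank one | (0.8, 0.2) | +250.0 | +110.0 | 0 | 0 |
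| $w^+$, $\sigma=1/4$ | (0.8, 0.8) | +245.3 | −26.0 | −17.8 | −22.4 |
| $w^-$, $\sigma=1/4$ | (0.8, 0.8) | +444.4 | +16.7 | +29.6 | +22.4 |

As a check, a balanced one-type market has $u=v$ and outside option $1/K=(1-u)^2/u$. The biases of DD and TSRN have equal size when $7u^2-14u+3=0$. This gives $1/K=\frac43+\frac{8\sqrt7}{21}$, the threshold of Chawla and Syrgkanis.

### 7.1 Limitations

We study mean field bias and do not analyze sampling variance. The constants are exact only for small treatments, and the exponent $8$ is not optimized.

The guarantees for the harmonic estimators require a uniform lift. Other treatments require the calibration of Section 6.5, where we do not determine the optimal constant for $\sigma>3/8$.

The bound $\sigma$ must come from outside the experiment. Disconnected submarkets give $\sigma(M)=1$ and should be analyzed separately. Finally, our lower bounds use booking probabilities near $0$ and $1$, so narrower classes of markets may allow smaller bias.

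## 8 Conclusion

In the mean field model, taste correlation determines how accurately the four cells can recover a small treatment effect in the worst case. For uniform lifts, a harmonic combination of the cells removes all limiting bias in rank-one markets. With correlation up to $\sigma$, a relative bias of $2\sigma/(2+\sigma-\sigma^3)$ is both unavoidable and attainable. For general treatments with calibrated weights and $\sigma\le3/8$, the corresponding first-order constant is $\sigma/2$.

## A Proofs of Main Results

Throughout, $X$ denotes a function of $i$ and $Y$ a function of $j$. Put $r=(1-p)/p$ and $r'=(1-o)/o$. Equations (3) are equivalent to
$$\mathbb E[I\mid i]=r_iU_i,\qquad\mathbb E[I\mid j]=r'_jV_j.\tag{8}$$
Define $\Psi(X,Y)=(1-X-Y,\ \sqrt r\,X,\ \sqrt{r'}\,Y)\in L^2(w)^3$. By (8), for all $X$ and $Y$,
$$\langle\Psi(U,V),\Psi(X,Y)\rangle=\mathbb E[I(1-X-Y)+IX+IY]=G.\tag{9}$$
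Hence $G=\|\Psi(U,V)\|^2>0$, and Cauchy–Schwarz gives $G=\min_{X,Y}\|\Psi(X,Y)\|^2$. In the original variables,
$$QG=\min_{X,Y}\Big\{\sum_{ij}q_{ij}(1-X_i-Y_j)^2+\sum_ic_iX_i^2+\sum_js_jY_j^2\Big\}.\tag{10}$$

### A.1 Proof of Lemma 2

Steady states are smooth, so it suffices to compute first derivatives. Let $\dot c_i$ and $\dot s_j$ be the derivatives of $\log c_i$ and $\log s_j$ under global treatment in direction $\eta$. From (1),
$$\dot c_i=-p_i\,\mathbb E[\eta+\dot s\mid i],\qquad\dot s_j=-o_j\,\mathbb E[\eta+\dot c\mid j].\tag{11}$$
Like (3), this system has a unique solution.

The derivative of $\log q_{ij}$ is $J=\eta+\dot c+\dot s$. By (11), $\mathbb E[J\mid i]=-r\dot c$ and $\mathbb E[J\mid j]=-r'\dot s$. With (8), this gives $\mathbb E[JU]=-\mathbb E[I\dot c]$ and $\mathbb E[JV]=-\mathbb E[I\dot s]$. The derivative of $\log Q$ is therefore
$$\mathbb E[J]=\mathbb E[J(I+U+V)]=\mathbb E[I(J-\dot c-\dot s)]=\mathbb E[I\eta].$$

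In the experiment, differentiating (2) gives
$$\dot c_{id}=-p_i\,\mathbb E\Big[t_{d\cdot}\eta+\sum_zb_z\dot s_{jz}\ \Big|\ i\Big],$$
and symmetrically for $\dot s_{jz}$. The cohort averages solve (11) with $\bar t\eta$ in place of $\eta$, so they equal $\bar t\dot c$ and $\bar t\dot s$. Consequently
$$\dot c_{id}=\bar t\dot c_i-(t_{d\cdot}-\bar t)\,p_i\,\mathbb E[\eta\mid i],\qquad
\dot s_{jz}=\bar t\dot s_j-(t_{\cdot z}-\bar t)\,o_j\,\mathbb E[\eta\mid j].$$
The derivative of $\bar Q_{dz}/Q$ is $\mathbb E[t_{dz}\eta+\dot c_{id}+\dot s_{jz}]$. Substituting $\mathbb E[\dot c+\dot s]=\mathbb E[\eta I]-\mathbb E[\eta]$ yields (4). Under TSR we have $t_{d\cdot}=d\alpha_L$ and $t_{\cdot z}=z\alpha_C$, which gives (5). ∎

### A.2 Proof of Lemma 3

*Bounds on $\gamma$.* We have $\mathbb E[f]=\mathbb E[g]=1$ and
$$\operatorname{Var}f+\mathbb E[f^2/r]=\mathbb E\Big[\frac{f^2}{1-p}\Big]-1=\frac u{1-u},\qquad
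\operatorname{Var}g+\mathbb E[g^2/r']=\frac v{1-v}.\tag{12}$$
Thus $2|\gamma|\le\sigma(\operatorname{Var}f+\operatorname{Var}g)\le\sigma S$. Also $\gamma=\mathbb E[fg]-1\ge-1$. These two bounds give the third inequality of (6).

*First inequality.* Let $X_A=Ap/(1-u)$ and $Y_A=Ao/(1-v)$ for a scalar $A$. Then $\mathbb E[X_A+Y_A]=AS$ and $\operatorname{Cov}(X_A,Y_A)=A^2\gamma$. Moreover,
$$\operatorname{Var}X_A+\mathbb E[rX_A^2]=\mathbb E[X_A^2/p]-(\mathbb E X_A)^2=\frac{A^2u}{1-u},$$
and likewise for $Y_A$. Hence
$$\|\Psi(X_A,Y_A)\|^2=(1-AS)^2+A^2(S+2\gamma).\tag{13}$$
Using $2\gamma\le\sigma S$ and $A=1/(1+\sigma+S)$ gives $G\le(1+\sigma)/(1+\sigma+S)$.

*Second inequality.* Consider pairs $(X,Y)$ of centered functions, with squared norm $\mathbb E[X^2]+\mathbb E[Y^2]$. The operator
$$\mathcal T(X,Y)=(\mathbb E[Y\mid i],\ \mathbb E[X\mid j])$$
is self-adjoint on this space and has norm at most $\sigma$. Let
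$$\zeta=(f-1,g-1),\qquad (X,Y)=(\mathrm{Id}+\mathcal T)^{-1}\zeta,\qquad F=1+X+Y.$$
Then $\mathbb E[F\mid i]=f$ and $\mathbb E[F\mid j]=g$. For $|t|\le\sigma$ we have $\frac1{1+t}=\frac{1-t}{1-t^2}\le\frac{1-t}{1-\sigma^2}$. Since $\langle\zeta,\mathcal T\zeta\rangle=2\gamma$, the spectral theorem gives
$$\mathbb E[F^2]=1+\langle\zeta,(\mathrm{Id}+\mathcal T)^{-1}\zeta\rangle\le1+\frac{\operatorname{Var}f+\operatorname{Var}g-2\gamma}{1-\sigma^2}.$$
Next,
$$1=\mathbb E[F(I+U+V)]=\big\langle\Psi(U,V),\ (F,\ f/\sqrt r,\ g/\sqrt{r'})\big\rangle.$$
By Cauchy–Schwarz and (12),
$$\frac1G\le\mathbb E[F^2]+\mathbb E[f^2/r]+\mathbb E[g^2/r']\le1+\frac{S-2\gamma}{1-\sigma^2}.$$

*Last inequality.* It is an equality for $\sigma=0$. For $\sigma>0$, divide its left side by $1+S/(1+\sigma)$. The quotient is
$$\frac{1+\sigma}{1-\sigma}\cdot\frac{1-\sigma+S}{1+\sigma+S}\quad\text{if }S\le\frac2\sigma,\qquad\qquad
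\frac1{1-\sigma}\cdot\frac{3-\sigma^2+S}{1+\sigma+S}\quad\text{if }S\ge\frac2\sigma.$$
The first expression increases in $S$. The second decreases, because $3-\sigma^2>1+\sigma$. The maximum is at $S=2/\sigma$ and equals
$$\frac{(1+\sigma)(2+\sigma-\sigma^2)}{(1-\sigma)(2+\sigma+\sigma^2)}=\Gamma.\qquad∎$$

### A.3 Proof of Theorem 2

Write $\theta=1+\varepsilon$. The symbols $c_i$ and $s_j$ refer to global control.

**Lemma 4 (Comparison).** *Under TSR with a uniform lift,*
$$\frac{c_{i1}}{c_i},\ \frac{s_{j1}}{s_j}\in[\theta^{-1},1],\qquad\frac{c_{i0}}{c_i},\ \frac{s_{j0}}{s_j}\in[\theta^{-1},\theta].$$
*If instead $K$ is globally multiplied by $t\ge1$, then each $c_i$ and $s_j$ is multiplied by a factor in $[t^{-1},1]$.*

*Proof.* Set $B_1=1$. For $B_0\in[1,\theta]$, put $A_d=\sum_zb_z\theta^{dz}B_z\in[1,\theta]$. The quantity $a_0/A_0+a_1\theta/A_1$ is at least $1$ when $B_0=1$ and at most $1$ when $B_0=\theta$. Choose $B_0$ so that it equals $1$. The identity $\sum_zb_zB_z\sum_da_d\theta^{dz}/A_d=1$ then implies
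$$\sum_da_d\theta^{dz}/A_d=1/B_z\qquad\text{for }z=0,1.$$

Let $k=\max_{j,z}s_{jz}/(B_zs_j)$, and suppose that $k>1$. By (2),
$$c_{id}\ge\frac{\lambda_i}{1+kA_d\sum_jK_{ij}s_j}\ge\frac{c_i}{kA_d}.$$
Hence, for all $j$ and $z$,
$$s_{jz}\le\frac{\kappa_j}{1+(kB_z)^{-1}\sum_iK_{ij}c_i}<kB_zs_j,$$
which contradicts the definition of $k$. So $s_{jz}\le B_zs_j$, and then (2) gives $c_{id}\ge c_i/A_d\ge c_i/\theta$. Exchanging the two sides of the market gives the remaining bounds.

The global statement follows from the same argument with one cohort per side, $B=1$ and $A=t$. ∎

*The spillover contrasts.* Equations (2) give the exact identities
$$c_{i0}-c_{i1}=\alpha_L\varepsilon\,\frac{c_{i0}c_{i1}}{\lambda_i}\sum_jK_{ij}s_{j1},$$
$$\alpha_L\Delta_C=\sum_i(c_{i0}-c_{i1}),\qquad
\alpha_L(\Delta-\Delta_C)=\sum_{ij}K_{ij}(c_{i0}-c_{i1})s_{j0}.$$
The identity for $\alpha_L\Delta_C$ holds because $\sum_ic_{id}+\sum_zb_z\bar Q_{dz}$ does not depend on $d$. It mirrors the inventory identity of Chawla and Syrgkanis. In particular, $0<\Delta_C<\Delta$.

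By Lemma 4, $c_{i0}-c_{i1}$ equals $\alpha_L\varepsilon c_ip_i$ times a factor in $[\theta^{-3},\theta]$. Since $\sum_ic_ip_i=Q(1-u)$ and $\sum_{ij}q_{ij}p_i=Qu$,
$$\frac{\Delta_C}{\varepsilon Q(1-u)}\in[\theta^{-3},\theta],\qquad\frac{\Delta-\Delta_C}{\varepsilon Qu}\in[\theta^{-4},\theta^2].$$
The same statements hold for $\Delta_L$, with $v$ in place of $u$. Therefore
$$\hat S:=\frac{\Delta-\Delta_C}{\Delta_C}+\frac{\Delta-\Delta_L}{\Delta_L}\in[\theta^{-5}S,\ \theta^5S].\tag{14}$$

*The direct contrast.* We have
$$\Delta=\sum_{ij}K_{ij}\big[\varepsilon c_{i1}s_{j1}+(c_{i0}-c_{i1})(s_{j0}-s_{j1})\big].$$
By (2), $c_{i1}\le c_{i0}\le\theta c_{i1}$ and $s_{j1}\le s_{j0}\le\theta s_{j1}$. So the bracket lies between $\varepsilon c_{i1}s_{j1}$ and $\varepsilon\theta c_{i1}s_{j1}$. Lemma 4 gives
$$\Delta/(\varepsilon Q)\in[\theta^{-2},\theta].\tag{15}$$

*The GTE.* Let $Q(t)$ and $G(t)$ refer to the market with matrix $tK$. Lemma 2 gives $Q'(t)=Q(t)G(t)/t$. By Lemma 4, every coefficient in (10) changes by a factor in $[t^{-1},t]$, and hence so does the minimum. Thus $Q'(t)/(QG)\in[t^{-2},1]$. Integrating over $[1,\theta]$ gives
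$$\mathrm{GTE}/(\varepsilon QG)\in[\theta^{-2},1].\tag{16}$$

*Conclusion.* The two estimators can be written as
$$\widehat{\mathrm{GTE}}_0=\frac{\Delta}{1+\hat S},\qquad
\widehat{\mathrm{GTE}}_\sigma=\frac{(1-\beta(\sigma))\,\Delta}{1+\hat S/(1+\sigma)}.$$
By (14)–(16), their ratios to the GTE lie within a factor $\theta^8$ of
$$\frac{1/G}{1+S}\qquad\text{and}\qquad(1-\beta(\sigma))\,\frac{1/G}{1+S/(1+\sigma)},$$
respectively. Lemma 3 gives $1+S/(1+\sigma)\le1/G\le1+S/(1-\sigma)$, so the first quantity lies in $[1/(1+\sigma),\,1/(1-\sigma)]$. By the outer terms of (6), the second lies in $[1-\beta(\sigma),\,1+\beta(\sigma)]$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

**Lemma 5 (Boundary Profiles).** *Suppose $w$ has maximal correlation below $1$, the vectors $p$ and $o$ take values in $\{0,1\}$, and some $p_i=0$. Then the linear system (3) is nonsingular. Its solution is therefore continuous in $(p,o)$ at this point.*

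*Proof.* Consider a solution of the homogeneous system. For each $i$, either $U_i=0$ or $\mathbb E[U+V\mid i]=0$. So $\mathbb E[U(U+V)]=0$, and similarly $\mathbb E[V(U+V)]=0$. Hence $U=-V$ almost surely. The correlation bound forces both to be constant, and the constant is zero because some $U_i=0$. ∎

*The two profiles.* The matrices (7) are nonnegative, and both have marginals $(\sigma,1)/(1+\sigma)$ on each side. The type indicators have variance $\sigma/(1+\sigma)^2$ and covariance $\pm\sigma^2/(1+\sigma)^2$. Both matrices therefore have maximal correlation $\sigma$.

Take $p=o=(\delta,1-\delta)$, so that the two profiles share $u$ and $v$. At $\delta=0$, system (3) has the solution
$$U_0=V_0=0,\qquad U_1=V_1=\frac{1+\sigma}{2+\sigma\pm\sigma^2}.$$
By Lemma 5, as $\delta\downarrow0$,
$$G^\pm\to1-\frac2{2+\sigma\pm\sigma^2}=\frac{\sigma(1\pm\sigma)}{2+\sigma\pm\sigma^2},\qquad\text{so}\qquad\frac{G^+}{G^-}\to\Gamma .$$
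Fix $\delta>0$ with $G^+/G^->\Gamma'$.

*Matching the cells exactly.* For scalars $k_1,k_2$ near zero, consider the profile $(w^\pm,p+k_1,o+k_2)$ with treatment factor $1+\varepsilon$. Define
$$\Phi^\pm(k_1,k_2,\varepsilon)=\big(\Delta_C/\Delta,\ \Delta_L/\Delta,\ \Delta/\bar Q_{00}\big),$$
which does not depend on $Q$. The contrasts are smooth and vanish at $\varepsilon=0$, so they remain smooth after division by $\varepsilon$. By (5), $\Phi^\pm$ extends smoothly to a neighborhood of the origin, with
$$\Phi^\pm(k_1,k_2,0)=(1-u-k_1,\ 1-v-k_2,\ 0),\qquad\partial_\varepsilon\Phi_3^\pm(k_1,k_2,0)=1 .$$
Thus $\Phi^+$ and $\Phi^-$ agree at the origin, and the Jacobian of $\Phi^-$ there is triangular and nonsingular.

By the inverse function theorem, for every small $\varepsilon>0$ there is a point $(k_1,k_2,\varepsilon')$, tending to zero with $\varepsilon$, such that
$$\Phi^-(k_1,k_2,\varepsilon')=\Phi^+(0,0,\varepsilon).$$
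The third coordinate shows that $\varepsilon'/\varepsilon\to1$. In particular $\varepsilon'>0$ for small $\varepsilon$.

Fix $Q^+<\delta$, and choose $Q^-$ so that the two values of $\bar Q_{00}$ agree. Then $Q^-\to Q^+$, and all four cells agree. For small $\varepsilon$, Lemma 1 realizes both profiles as balanced markets with three types per side. The matrices $w^\pm$ were not changed, so both markets have taste correlation $\sigma$. By (16) and the continuity of $G$,
$$\mathrm{GTE}^+/\mathrm{GTE}^-\to G^+/G^->\Gamma'.$$
This proves Theorem 3. ∎

*Proof of Corollary 1.* We may assume $\sigma>0$. Use the two unshifted profiles, a common lift $\varepsilon$, and the scales $Q^\pm=Q_0/(1+\bar t\varepsilon G^\pm)$ with $Q_0<\delta$. Make both markets balanced by Lemma 1. By (4), corresponding cells differ by $O(\varepsilon^2)$, and hence so do the two values of a Lipschitz estimator. The two effects are $\varepsilon Q_0G^\pm+O(\varepsilon^2)$.

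If the worst-case relative bias is $b<1$, letting $\varepsilon\downarrow0$ gives $G^+/G^-\le(1+b)/(1-b)$. Letting $\delta\downarrow0$ gives $b\ge\beta(\sigma)$. ∎

### A.5 Proof of Theorem 4

If $k_0\ne0$, the estimator tends to $k_0Q$ while the GTE tends to zero, so the relative bias diverges. Assume $k_0=0$. In a rank-one market, Lemma 3 gives $1/G=1+S$. By Lemma 2, the ratio of the estimator to the GTE tends to
$$\big(k_1+k_2(1-u)+k_3(1-v)\big)(1+S).\tag{17}$$

*Part 1.* A balanced one-type market has $u=v=Q$, and every value in $(0,1)$ occurs. With $k=k_2+k_3$, expression (17) becomes
$$k_1\frac{1+u}{1-u}+k(1+u).$$
This is unbounded unless $k_1=0$. In that case the worst-case relative bias is $\max(|k-1|,|2k-1|)\ge1/3$, with equality at $k=2/3$.

*Part 2.* By Lemma 1, every $(u,v)\in(0,1)^2$ occurs in a balanced rank-one market. Let $u\uparrow1$ with $v$ fixed. Then (17) stays bounded only if $k_1+k_3(1-v)=0$. Since $v$ is arbitrary, $k_1=k_3=0$. By symmetry, $k_2=0$. ∎

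### A.6 Proof of Theorem 5

*Part 1.* By Lemma 2, the first-order bias of the calibrated estimator is
$$D=\|I-\ell(f+g-1)\|.$$
Let $h=1+S$ and take $A=1/h$ in (13). Then
$$1-X_A-Y_A=\frac{f+g-1}h,\qquad\|\Psi(X_A,Y_A)\|^2=\frac{h+2\gamma}{h^2}.$$
So $D$ is the norm of the first component of $\Psi(U,V)-\ell h\,\Psi(X_A,Y_A)$. By (9),
$$D^2\le\ell^2(h+2\gamma)-(2\ell h-1)G.$$

Put $n_1=1-\sigma^2$ and $n_2=2\ell h-1$. The definition of $\ell$ gives $\ell h=n_1+\ell\sigma^2$, so
$$n_2=1-2\sigma^2+2\ell\sigma^2=n_1+\sigma^2(2\ell-1).$$
Because $\sigma^2\le1/2$ and $0<\ell<1$, both $n_1$ and $n_2$ are at least $\ell\sigma^2$.

The second inequality of (6) states that $2\gamma\le h-\sigma^2-n_1/G$. Substituting this and applying the inequality of arithmetic and geometric means gives
$$
\begin{aligned}
D^2&\le\ell^2(2h-\sigma^2)-\ell^2n_1/G-n_2G\\
&\le\ell\big(2n_1+\ell\sigma^2-2\sqrt{n_1n_2}\big)\\
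&=\sigma^2\ell(1-\ell)+\ell(\sqrt{n_1}-\sqrt{n_2})^2 .
\end{aligned}
$$
For $\sigma=0$ this is zero. Otherwise,
$$\ell(\sqrt{n_1}-\sqrt{n_2})^2=\frac{\ell\sigma^4(2\ell-1)^2}{(\sqrt{n_1}+\sqrt{n_2})^2}\le\frac{\sigma^2(2\ell-1)^2}4 .$$
Since $\ell(1-\ell)+(2\ell-1)^2/4=1/4$, we obtain $D\le\sigma/2$.

*Part 2: the booking shares.* We may assume $0<\sigma\le3/8$. Put $x=(1-\sigma^2)/2$ and $u_0=x/(1+x)$. On the types $\{0,1,2\}$, define
$$e=\Big(\sqrt x,\ -\frac1{\sqrt x},\ -\frac1{\sqrt x}\Big),\qquad
\psi=\Big(0,\ \frac{\sqrt x}{2\sigma},\ -\frac{2\sigma}{u_0\sqrt x}\Big).$$
Let the distribution $\omega$ give mass $1-u_0$ to type $0$, and split the mass $u_0$ between types $1$ and $2$ so that $\psi$ has mean zero. The variance of $\psi$ is then $u_0\psi_1|\psi_2|=1$, and $1,e,\psi$ are orthonormal under $\omega$. Set
$$w_{ij}=\omega_i\omega_j\big[1+\sigma(e_i\psi_j+\psi_ie_j)\big].$$

These entries are nonnegative. For $i,j\ge1$, the bracket is at least $1-2\sigma\psi_1/\sqrt x=0$. If $i=0$ or $j=0$, it is at least $1-2\sigma^2/u_0$, which is positive because $2\sigma^2\le9/32<55/183\le u_0$.

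Both marginals of $w$ equal $\omega$. Conditional expectation from either side to the other maps $e$ to $\sigma\psi$ and $\psi$ to $\sigma e$. The maximal correlation is therefore $\sigma$.

*The unobserved component.* Take $p=o=(\delta,1-\delta,1-\delta)$ with $\delta<1/2$. The functions $1,p,o$ span the three-dimensional space $\mathcal L=\operatorname{span}\{1,e_i,e_j\}$. At $\delta=0$, system (3) is solved by
$$U=V=\frac14\Big(1-\frac{e-\sigma\psi}{\sqrt x}\Big).$$
Indeed $U_0=0$, and for $i\ge1$ we have $U_i+\mathbb E[V\mid i]=\frac12-\frac{(1-\sigma^2)e_i}{4\sqrt x}=1$. Hence
$$I=\frac12+\frac{e_i+e_j-\sigma(\psi_i+\psi_j)}{4\sqrt x}.$$

The function $N=\psi_i+\psi_j-\sigma(e_i+e_j)$ is orthogonal to $\mathcal L$, and $\|N\|^2=2(1-\sigma^2)=4x$. The component of $I$ orthogonal to $\mathcal L$ is thus $-\sigma N/(4\sqrt x)$, which has norm $\sigma/2$. For small $\delta>0$, write this component as $D_\delta\xi$, with $D_\delta>0$ and $\|\xi\|=1$. By Lemma 5, $D_\delta\to\sigma/2$ as $\delta\downarrow0$.

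*Two experiments with the same cells.* Fix such a $\delta$. The map $\eta\mapsto(\Delta,\Delta_C,\Delta_L)/Q$ on $L^2(w)$ is smooth and vanishes at zero. By (5), its derivative there is surjective with kernel $\mathcal L^\perp$. The implicit function theorem gives a curve $\eta(t)=t\xi+O(t^2)$ along which all three contrasts vanish. On this curve the four cells are equal to one another.

Fix $Q_0<\delta$. For the treatments $\eta(t)$ and $\eta(-t)$, choose scales $Q^\pm=Q_0+O(t)$ so that every cell equals $Q_0$, and make both markets balanced by Lemma 1. The two experiments have the same profile, totals and cells. By Lemma 2, their effects are
$$\pm\,t\,Q_0D_\delta+O(t^2).$$
Any estimator therefore errs by at least $tQ_0D_\delta-O(t^2)$ in one of them as $t\downarrow0$. Since $Q^\pm\|\eta(\pm t)\|=tQ_0+O(t^2)$, its first-order bias at this profile is at least $D_\delta$. Letting $\delta\downarrow0$ completes the proof. ∎
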